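# When do correlated candidates destroy the geometric ergodicity of the multiple-try Metropolis algorithm?

Claude

*Autonomous unpublished manuscript*

**Note.** The adaptive multiple-try Metropolis (aMTM) algorithm of Fontaine and Bédard (2022) gives each of its $K$ candidates its own covariance and offers four ways of coupling them. Does the coupling affect geometric ergodicity, when it leaves every marginal proposal unchanged?

We show that it does. For light-tailed targets, the usual weights and a symmetric coupling, the transition is geometrically ergodic exactly when the candidates can all miss any given half-space through the current state. With Cholesky factors and Gaussian-like tails, independent and common random variable candidates converge geometrically. Extremely antithetic candidates converge at the rate $\exp(-\Theta(n^{2/(2K-1)}))$. Three or more lattice candidates converge at the rate $\exp(-\Theta(\log^2 n))$, the slowest possible for any coupling. We also find how much the weights must be tempered to repair the antithetic scheme, and we construct a diminishing adaptation that makes it transient on a Gaussian target.

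Below, FB refers to the supplement of Fontaine and Bédard (2022). The positive constants $c,C$ may change from line to line. They depend on the target and the algorithm, but not on the state or on time.

## 1. Details on MTM variants

### 1.1. Sampling schemes

Let $\pi=e^{-U}$ be a density on $\mathbb R^d$, let $K\ge2$, and let $S_1,\dots,S_K$ be invertible matrices, called the *factors*. A *coupling* is a law $\mu$ for $u=(u_1,\dots,u_K)$ under which each $u_j$ is $\mathcal N_d(0,I_d)$. It is *symmetric* if $-u$ has the same law as $u$. We write $\mu_k(\cdot|z)$ for the conditional law of $u$ given $u_k=z$.

From the state $x$, the MTM transition $P$ proceeds as follows.

1. Draw $u\sim\mu$ and form the candidates $x+S_ju_j$.
2. Select $k$ with probability
$$\bar w_k(x,u)=\frac{\pi(x+S_ku_k)^\beta\,\omega_k(u_k)}{\sum_j\pi(x+S_ju_j)^\beta\,\omega_j(u_j)},$$
and set $y=x+S_ku_k$.
3. Draw $u^*\sim\mu_k(\cdot|-u_k)$, which defines the shadow points $y+S_ju_j^*$.
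4. Accept $y$ with probability $\min\{1,\pi(y)\bar w_k(y,u^*)/(\pi(x)\bar w_k(x,u))\}$.

This is the transition of FB (Section 3.1) with Gaussian random walk proposals. Table 1 lists the four couplings of FB (Table S1). The first three are symmetric.

| Type | Law of $u$ |
|---|---|
| Independent | $u_1,\dots,u_K$ are independent. |
| Common random variable | $u_1=\dots=u_K$. |
| Extremely antithetic (EA) | $u$ is Gaussian with $\mathrm{Cov}(u_i,u_j)=-I_d/(K-1)$ for $i\ne j$. Its support is $\{\sum_ju_j=0\}$. |
| Lattice (RQMC) | $\Phi(u_j)\equiv \Phi(u_1)+\frac{j-1}{K}(1,a,\dots,a^{d-1}) \pmod 1$ for a fixed integer $a$. |

**Table 1.** The four couplings. The standard normal distribution function $\Phi$ is applied coordinatewise.

### 1.2. Weights, factors and targets

**Weights.** We take $\beta\in(0,1]$ and continuous functions $\omega_j>0$ with $|\log\omega_j(z)|\le C(1+|z|^2)$. Both weight functions of the aMTM algorithm have $\beta=1$. Weights proportional to the target correspond to $\omega_j=1$, and importance weights to $\omega_j(z)=|\det S_j|e^{|z|^2/2}$.

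**Factors.** A unit vector $e$ is *aligned* if there are a unit vector $v$ and numbers $\sigma_j>0$ such that
$$S_j^\top e=\sigma_jv,\qquad j=1,\dots,K.$$
The factors are *proportional* if they are positive multiples of one matrix, in which case every direction is aligned. *Cholesky* factors are lower triangular with positive diagonal. For these, the first basis vector $\mathbf e_1$ is aligned, whatever the covariances.

**Targets.** Write $g=-\nabla U$. We use one of two conditions.

- **(A1)** $U$ is continuously differentiable. As $|x|\to\infty$, we have $U(x)/|x|\to\infty$, $|g(x)|\to\infty$, and $\sup_{|h|\le\rho}|g(x+h)-g(x)|=o(|g(x)|)$ for every $\rho$.
- **(A2)** $g$ is $L$-Lipschitz and $\langle x,\nabla U(x)\rangle\ge c|x|^2-C$.

Condition (A1) allows tails $e^{-|x|^p}$ for every $p>1$. Condition (A2) covers smooth strongly log-concave densities and Gaussian mixtures with a common covariance. It implies (A1), and it gives $|g(x)|\asymp|x|$ and $U(x)\asymp|x|^2$ for large $|x|$.

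### 1.3. Earlier work

The MTM algorithm is due to Liu, Liang and Wong (2000). Craiu and Lemieux (2007) introduced antithetic and stratified candidates to accelerate it, and Bédard, Douc and Moulines (2012) established gains from correlated candidates in a stationary diffusion limit. Pozza and Zanella (2024) bound the possible gain for arbitrary couplings.

Martino and Louzada (2017) observed that MTM chains can stick in the tails. For independent candidates and Gaussian targets, Gagnon, Maire and Zanella (2023, Proposition 3) proved that the acceptance probability of the limiting $K=\infty$ algorithm vanishes at infinity, and they proposed $\beta=1/2$ as a remedy. Caprio, Power and Wang (2025, Proposition 17) showed that the conductance vanishes as $K\to\infty$. Their Theorem 3 gives polynomial convergence bounds for $\beta=1/2$. Wang and Yang (2025, Proposition 2.3) ruled out geometric ergodicity for heavy tails.

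The failure studied here occurs for light tails and fixed $K$, already at $K=2$. We know of no earlier criterion or sharp rate for correlated random walk candidates.

## 2. Convergence of the variants

Define
$$\Delta_n(x)=\|P^n(\cdot|x)-\pi\|_{\rm TV},\qquad \bar\Delta_n=\int\Delta_n\,d\pi,\qquad t_{\rm mix}(x)=\min\{n:\Delta_n(x)\le1/4\}.$$
The transition is *geometrically ergodic* if $\Delta_n(x)\le M(x)e^{-cn}$ for a finite function $M$. For a unit vector $e$, let
$$p(e)=\mu\big(\langle e,S_ju_j\rangle<0\text{ for all }j\big).$$

**Theorem 2.1.** *Suppose that (A1) holds and $\beta=1$.*

*(i) If $p(e)=0$ for some $e$, then $P$ is not geometrically ergodic.*

*(ii) If $\mu$ is symmetric and $p(e)>0$ for all $e$, then $\Delta_n(x)\le C\pi(x)^{-1/2}e^{-cn}$. Under (A2), we also have $t_{\rm mix}(x)\asymp|x|$ as $|x|\to\infty$.*

Informally, a move towards the mode from far in the tails is accepted only if all the shadow points fall behind it. A coupling designed to cover every direction prevents this.

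**Corollary 2.1.** *Suppose that (A1) holds and $\beta=1$.*

*(a) With independent candidates, $P$ is geometrically ergodic.*

*(b) With a common random variable, $P$ is geometrically ergodic if and only if every convex combination of the factors is invertible. This holds for Cholesky factors.*

*(c) With EA candidates, $P$ is geometrically ergodic if and only if no direction is aligned. This fails for Cholesky factors and for proportional factors.*

*(d) With RQMC candidates and Cholesky or proportional factors, $P$ is not geometrically ergodic.*

**Remark 2.1.** In the negative cases, the minorization and geometric drift conditions of FB (Section 3.2.1) cannot both hold, for any test function. Part (b) also excludes the hit-and-run scheme of Bédard, Douc and Moulines (2012), whose factors are multiples of $I_d$ of both signs.

**Remark 2.2.** The answer can depend on which square root of the covariances is used. Take $K=3$ EA candidates, $S_1=I_d$, and positive-definite $S_2,S_3$ with no common eigenvector. This transition is geometrically ergodic. The transition built from the Cholesky factors of the same three covariances is not.

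**Theorem 2.2.** *Suppose that (A2) holds and $\beta=1$.*

*(i) For EA candidates and any factors,*
$$\Delta_n(x)\le C\pi(x)^{-1/2}\exp\big(-c\,n^{2/(2K-1)}\big).$$
*If some direction is aligned, then $-\log\bar\Delta_n\asymp n^{2/(2K-1)}$ as $n\to\infty$. If the factors are proportional, then $t_{\rm mix}(x)\asymp|x|^{2K-1}$ as $|x|\to\infty$.*

*(ii) For every coupling and any factors,*
$$\Delta_n(x)\le C\pi(x)^{-1/2}\exp(-c\log^2n).$$
*For $K\ge3$ RQMC candidates with Cholesky or proportional factors, $-\log\bar\Delta_n\asymp\log^2n$ and $\log\sup_{|x|\le r}t_{\rm mix}(x)\asymp r$ for large $n$ and $r$.*

With proportional factors, each additional EA candidate therefore multiplies the order of the burn-in by $|x|^2$. Tempering the weights repairs this. For an aligned direction $e$, set
$$b(e)=1-\frac{\min_j\sigma_j^{-1}}{\sum_j\sigma_j^{-1}}\in\Big[1-\frac1K,\,1\Big).$$

**Theorem 2.3.** *Consider EA candidates under (A1). If no direction is aligned, then $P$ is geometrically ergodic for every $\beta\in(0,1]$. Otherwise, let $\beta_c$ be the minimum of $b$ over the aligned directions. Then $P$ is geometrically ergodic if $\beta<\beta_c$. It is not if $\beta>\beta_c$, or if $\beta=\beta_c$ and $K\ge3$.*

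*Under (A2), the choice $\beta=1/2$ gives geometric ergodicity for all $K$ and all factors.*

For equal factors the threshold is $\beta_c=1-1/K$.

The last result concerns adaptation. For a unit vector $\theta\in\mathbb R^2$, define
$$S_1(\theta)=\delta\,\theta\theta^\top+(I_2-\theta\theta^\top),\qquad S_2(\theta)=\theta\theta^\top+\delta^{25}(I_2-\theta\theta^\top).$$

**Theorem 2.4.** *Let $\pi=\mathcal N_2(0,I_2)$, and let $P_\theta$ use two EA candidates, importance weights and the factors above. Starting from $X_0\ne0$, set $\theta_n=X_n/|X_n|$ and draw $X_{n+1}\sim P_{\theta_n}(\cdot|X_n)$. If $\delta>0$ is small enough, then $|X_n|\to\infty$ almost surely, although*
$$\sup_x\|P_{\theta_{n+1}}(\cdot|x)-P_{\theta_n}(\cdot|x)\|_{\rm TV}\to0\quad\text{in probability}.$$

**Remark 2.3.** FB (Theorem 3.2) assume that the adaptive chain is bounded in probability. Theorem 2.4 shows that this does not follow from a Gaussian target, a compact parameter space and diminishing adaptation. For adaptive random walk Metropolis, those conditions do give ergodicity (Bai, Roberts and Rosenthal, 2011). A transient adaptive Gibbs sampler, on a discrete target with polynomial tails, was constructed by Łatuszyński, Roberts and Rosenthal (2013).

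Our update is not one of the three aMTM rules, and their ergodicity on $\mathbb R^d$ with EA candidates is not settled here.

## 3. Proofs

### 3.1. Results on MTM transitions

Let $\mathbb E_k$ denote expectation when $u\sim\mu$ and, given $u$, $u^*\sim\mu_k(\cdot|-u_k)$. Since $-u_k$ is standard normal, $u^*$ also has law $\mu$. With $y=x+S_ku_k$, put
$$W_k=\bar w_k(x,u),\qquad W_k^*=\frac{\pi(y)}{\pi(x)}\bar w_k(y,u^*),\qquad\alpha_k=\min(W_k,W_k^*).$$
Let $q_k$ be the density of $S_ku_k$ and let $q=\sum_kq_k$. Then $P(dy|x)=a(y|x)\,dy+R(x)\delta_x(dy)$, where
$$a(y|x)=\sum_kq_k(y-x)\,\mathbb E_k\big[\alpha_k\mid u_k=S_k^{-1}(y-x)\big].$$
The function $\pi(x)a(y|x)$ is symmetric in $x$ and $y$ (FB, Proposition 3.1). Since $\bar w_k\le 1$,
$$0<a(y|x)\le q(y-x)\min\{1,\pi(y)/\pi(x)\}.\tag{1}$$
The acceptance probability $\bar A(x)=1-R(x)=\sum_k\mathbb E_k\alpha_k$ is positive, and it is continuous by dominated convergence. We write
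$$\mathcal E(f)=\langle f,(I-P)f\rangle_{L^2(\pi)}=\frac12\iint(f(x)-f(y))^2\pi(x)a(y|x)\,dx\,dy.$$

A sequence $x_n$ *escapes with direction $e$* if $|x_n|\to\infty$ and $g(x_n)/|g(x_n)|\to e$. Every unbounded sequence has such a subsequence. Under (A1) every direction occurs, because a minimizer $x_{r,e}$ of $U(x)+r\langle e,x\rangle$ exists and satisfies
$$g(x_{r,e})=re.\tag{2}$$

**Lemma 3.1.** *(i) Suppose that (A1) holds and that $x_n$ escapes with direction $e$. Put $T_j=\langle e,S_ju_j\rangle$ and $T_j^*=\langle e,S_ju_j^*\rangle$. Then, at $x=x_n$,*
$$\frac{\log W_k}{|g(x_n)|}\to\beta\big(T_k-\max_jT_j\big),\qquad\frac{\log W_k^*}{|g(x_n)|}\to(1-\beta)T_k-\beta\max_jT_j^*.$$

*(ii) Suppose that (A2) holds and $|\tilde g-g(x)|\le L$. Put $t_j=\langle\tilde g,S_ju_j\rangle$ and $t_j^*=\langle\tilde g,S_ju_j^*\rangle$. Then*
$$\big|\log W_k-\beta(t_k-\max_jt_j)\big|\le C(1+|u|^2),$$
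$$\big|\log W_k^*-(1-\beta)t_k+\beta\max_jt_j^*\big|\le C(1+|u^*|^2).$$

*Proof.* Integrate $g$ along the segment from $x$ to $x+h$. In case (i), for fixed $h$, this gives
$$\log\{\pi(x_n+h)/\pi(x_n)\}=|g(x_n)|(\langle e,h\rangle+o(1)).\tag{3}$$
In case (ii), the log-ratio is within $C(1+|h|^2)$ of $\langle\tilde g,h\rangle$.

Apply these estimates with $h=S_ju_j$ and $h=S_ku_k+S_ju_j^*$. The claims follow because $u_k^*=-u_k$, and because the logarithm of a sum of $K$ positive terms is within $\log K$ of the largest logarithm. □

**Proposition 3.1.** *Suppose that (A1) holds. Let $\chi_n$ be the supremum of $\|P^n\phi\|_{L^2(\pi)}$ over the functions $\phi=\mathbb I_B-\pi(B)$ with $B$ measurable. Then*
$$\|f\|_{L^2(\pi)}^2-\|Pf\|_{L^2(\pi)}^2\ge c\,\mathcal E(f),\qquad f\in L^2(\pi),\tag{4}$$
$$\Delta_{2n}(x)\le R(x)^n+Cn\,\pi(x)^{-1/2}\chi_n.\tag{5}$$
*Moreover, $P$ is geometrically ergodic if and only if $\inf\bar A>0$. In that case $\Delta_n(x)\le C\pi(x)^{-1/2}e^{-cn}$ and, under (A2), $t_{\rm mix}(x)\asymp|x|$.*

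*Proof.* Under the isometry $f\mapsto f\sqrt\pi$, the operator with kernel $a$ becomes an operator on $L^2(dx)$ with symmetric kernel
$$\tilde a(x,y)=\sqrt{\pi(x)/\pi(y)}\,a(y|x)\le q(y-x)e^{-|U(y)-U(x)|/2}.$$
The integrals $\int\tilde a(x,y)\,dy$ are at most $K$. They tend to $0$ as $|x|\to\infty$, by (3) and dominated convergence. By Schur's test, the operator with kernel $\tilde a\,\mathbb I(|x|>r)$ has norm tending to $0$ as $r\to\infty$. The kernel $\tilde a\,\mathbb I(|x|\le r)$ is square integrable.

Hence $P$ is a compact perturbation of multiplication by $R$. By Weyl's theorem, its spectrum outside $[0,\sup R]$ consists of isolated eigenvalues. Since $a>0$ and
$$\langle f,(I\pm P)f\rangle\ge\frac12\iint(f(x)\pm f(y))^2\pi(x)a(y|x)\,dx\,dy,$$
the number $-1$ is not an eigenvalue and the eigenvalue $1$ is simple. Thus $I+P\ge cI$, and (4) follows from $I-P^2=(I+P)(I-P)$. If $\inf\bar A>0$, we also obtain $\chi_n\le e^{-cn}$.

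By (1), $a(y|x)/\pi(y)\le C/\pi(x)$. The Cauchy–Schwarz inequality then gives
$$|Pf(x)|\le R(x)|f(x)|+C\pi(x)^{-1/2}\|f\|_{L^2(\pi)}.$$
Applying this to $f=P^{2n-1}\phi,\dots,P^n\phi$ proves (5). Since $\pi$ is bounded and $\Delta_n$ is non-increasing, the geometric bound follows when $\inf\bar A>0$.

If $\inf\bar A=0$, then $\operatorname{ess\,sup}R=1$ by continuity. An irreducible chain whose invariant law is not a point mass, and whose holding probability has essential supremum $1$, is not geometrically ergodic (Roberts and Tweedie, 1996, Theorem 5.1).

Finally, suppose that (A2) holds and $\inf\bar A>0$. From $\mathbb E|X_n-X_0|\le Cn$ we get $t_{\rm mix}(x)\ge c|x|$ for large $|x|$. For the upper bound, let $V=(1+U-\min U)^{1/2}$. This function is Lipschitz, and $|\nabla V|\ge c$ outside a ball.

Let $x_n$ escape with direction $e$, with $|\nabla V(x_n)|\to\ell$. By (3), $V(x_n+h)-V(x_n)\to-\ell\langle e,h\rangle$. By (1) and (3), $a(x_n+h|x_n)\to0$ when $\langle e,h\rangle<0$. Therefore
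$$(PV-V)(x_n)=-\ell\int|\langle e,h\rangle|\,a(x_n+h|x_n)\,dh+o(1).$$
The integral is at least $c$, because $a(x_n+\cdot|x_n)\le q$ has mass at least $\inf\bar A$. So $PV\le V-c$ outside some ball $B$, and the mean hitting time of $B$ is at most $CV(x)$. It follows that
$$\Delta_{2n}(x)\le CV(x)/n+\sup_B\Delta_n,$$
which gives $t_{\rm mix}(x)\le C(1+|x|)$. □

**Remark 3.1.** For one candidate, a criterion of this kind is due to Jarner and Hansen (2000). For the use of essential spectra with Metropolis kernels, see Atchadé and Perron (2007) and Hervé and Ledoux (2016). The upper bound in (1) is a case of Pozza and Zanella (2024, Theorem 1).

### 3.2. Results on geometric ergodicity

By Proposition 3.1, $P$ is geometrically ergodic if and only if $\liminf\bar A(x_n)>0$ along every escaping sequence.

**Lemma 3.2.** *Suppose that (A1) holds and that $x_n$ escapes with direction $e$. If $\beta=1$, then $\limsup\bar A(x_n)\le Kp(e)$. If $\mu$ is symmetric, then $\liminf\bar A(x_n)\ge p(e)^2/(2K)$ for every $\beta\in(0,1]$.*

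*Proof.* Let $\Omega=\{u:\max_jT_j<0\}$, so that $\mu(\Omega)=p(e)$. Almost surely no $T_j^*$ is zero. If $\beta=1$, Lemma 3.1 shows that $\alpha_k\to0$ almost surely on $\{u^*\notin\Omega\}$. This proves the first claim.

If $u^*\in\Omega$, then $T_k=-T_k^*>0$, so $W_k^*\to\infty$ for every $\beta$. Put $\psi_k=\mu_k(\Omega|-u_k)$. Since $\sum_kW_k=1$,
$$\bar A(x_n)\ge\sum_k\mathbb E[W_k\psi_k]-o(1)\ge\mathbb E\big[\min_k\psi_k\big]-o(1).$$
By symmetry, $\psi_k=\mathbb P(-u\in\Omega\mid u_k)$ almost surely. Hence $\mathbb P(-u\in\Omega,\ \psi_k\le s)\le s$, and so $\mathbb P(\min_k\psi_k>s)\ge p(e)-Ks$. Integrating over $0\le s\le p(e)/K$ proves the second claim. □

*Proof of Theorem 2.1.* Combine Lemma 3.2, Proposition 3.1 and (2). □

*Proof of Corollary 2.1.* In case (a), $p(e)=2^{-K}$.

For (b) and (c) we use Gordan's alternative: finitely many linear forms cannot all be negative at one point if and only if some convex combination of them is zero. In both cases $\mu$ is Gaussian with a subspace as its support. Thus $p(e)=0$ if and only if some convex combination $\sum_jc_jT_j$ vanishes on that subspace.

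In case (b), this says that $(\sum_jc_jS_j)^\top e=0$. In case (c), the orthogonal complement of $\{\sum_ju_j=0\}$ is $\{(z,\dots,z)\}$, so the vectors $c_jS_j^\top e$ must all be equal. Their common value is non-zero, so this is equivalent to $e$ being aligned.

In case (d), there is a direction with $S_j^\top e=\sigma_j\mathbf e_1$ for all $j$. The numbers $\Phi(u_{j,1})$ are equally spaced modulo $1$, so almost surely
$$\max_ju_{j,1}\ge\Phi^{-1}(1-1/K)\ge0.\tag{6}$$
Hence $p(e)=0$. □

*Proof of Theorem 2.3.* Let $x_n$ escape with direction $e$. If $e$ is not aligned, then $p(e)>0$, and Lemma 3.2 gives $\liminf\bar A(x_n)>0$.

Suppose that $e$ is aligned, and write $b=b(e)$. Then $\sum_jT_j^*/\sigma_j=0$. If $T_k<0$, we have $W_k^*\le\pi(y)/\pi(x_n)\to0$. If $T_k>0$, we have
$$\max_jT_j^*\ge\frac{\sigma_k^{-1}}{\sum_{j\ne k}\sigma_j^{-1}}\,T_k\ge\frac{1-b}{b}\,T_k,\tag{7}$$
so the second limit in Lemma 3.1(i) is at most $T_k(b-\beta)/b$. Thus $\bar A(x_n)\to0$ when $\beta>b$. If $K\ge3$, the variables $T_j^*$ with $j\ne k$ are almost surely not all equal. The first inequality in (7) is then strict, and the conclusion extends to $\beta=b$.

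Now let $\beta<b$, and choose $k$ with $\sigma_k$ largest. Consider the conditions
$$T_k>\max_{j\ne k}T_j,\qquad(1-\beta)T_k>\beta\max_jT_j^*.$$
They hold at the point given by $u_k=v/\sigma_k$, $u_j=-(1-b)v/(b\sigma_j)$ for $j\ne k$, and $u^*=-u$. This point lies in the support of $(u,u^*)$. The conditions are open, so they hold with positive probability. On that event $W_k\to1$ and $W_k^*\to\infty$, and so $\liminf\bar A(x_n)>0$. This establishes the threshold.

For the last claim, $1/2<\beta_c$ when $K\ge3$. When $K=2$ we have $u^*=-u$, and we use Lemma 3.1(ii) with $\tilde g=g(x)$. The event $\{t_1+t_2\ge0,\ |u|\le1\}$ has probability at least $c$. On it, the index $k$ maximizing $t_k$ satisfies $t_k\ge\max_jt_j^*$. For $\beta=1/2$ this gives $\alpha_k\ge c$, so $\inf\bar A>0$. □

### 3.3. Results on convergence rates

Throughout this section, (A2) holds and $\beta=1$.

#### 3.3.1. Upper bounds

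Define
$$E_\rho=\{z:\mu_1(|u|\le\rho\mid z)\ge1/2\ \text{ and }\ \mu_1(|u|\le\rho\mid-z)\ge1/2\}.$$
These sets are bounded and symmetric, and they increase to $\mathbb R^d$. For every coupling, Lemma 3.1(ii) gives
$$a(x+S_1z|x)\ge e^{-C_\rho(1+|x|)},\qquad z\in E_\rho.\tag{8}$$

**Proposition 3.2.** *Let $\kappa:[0,\infty)\to(0,1]$ be non-increasing with $\kappa(r)\le C\kappa(r+1)$, and put $\lambda(r)=\kappa(r)/(1+r)$. Suppose that there is $\ell<\infty$ with the following property. For every $M$, there is $c_M>0$ such that*
$$D_x=\{y:|y-x|\le\ell,\ \langle g(x),y-x\rangle\ge0,\ a(y|x)\ge c_M\kappa(|x|)\}$$
*has volume at least $M/|x|$ for all large $|x|$. Then, for all $n\ge1$ and $r\ge0$,*
$$\Delta_{2n}(x)\le Cn\,\pi(x)^{-1/2}\big(e^{-cn\lambda(r)}+e^{-cr^2}\big).\tag{9}$$

*Proof.* Let $f$ be bounded. We first show that, for every ball $B$,
$$\int_B(f-f_B)^2d\pi\le C_B\,\mathcal E(f),\tag{10}$$
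where $f_B$ is the $\pi$-average of $f$ over $B$.

Choose $\rho$ so that $(B-B)\setminus S_1E_\rho$ has at most a quarter of the volume of $B$. By (8), for $x,x'\in B$, both $a(y|x)$ and $a(y|x')$ exceed a constant $c_B>0$ for at least half of the points $y\in B$. Average the inequality
$$(f(x)-f(x'))^2\le2(f(x)-f(y))^2+2(f(x')-f(y))^2$$
over those $y$. Integrating over $x,x'\in B$ gives (10).

Next we control the tails. If $y\in D_x$ and $h=y-x$, then
$$\log\{\pi(y)/\pi(x)\}\ge|\langle g(x),h\rangle|-C\ge|\langle g(y),h\rangle|-C.$$
Consequently
$$\int\mathbb I(y\in D_x)\kappa(|x|)\pi(x)\,dx\le C\kappa(|y|)\pi(y)\int_{|h|\le\ell}e^{-|\langle g(y),h\rangle|}dh\le C_1\lambda(|y|)\pi(y),$$
where $C_1$ does not depend on $M$.

Take $M=4C_1$, and let $B$ be a ball outside which the volume bound holds. Writing $\lambda$ for $\lambda(|\cdot|)$ and using $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$, we find
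$$M\int_{B^c}f^2\lambda\,d\pi\le\int_{B^c}\int_{D_x}f(x)^2\kappa(|x|)\pi(x)\,dy\,dx\le\frac4{c_M}\mathcal E(f)+2C_1\int f^2\lambda\,d\pi.$$
Hence $\int f^2\lambda\,d\pi\le C\mathcal E(f)+2\int_Bf^2d\pi$. Applying this to $f-f_B$ and using (10) yields
$$\int(f-f_B)^2\lambda\,d\pi\le C\mathcal E(f).$$
For $|f|\le1$, it follows that
$$\mathrm{Var}_\pi(f)\le C\lambda(r)^{-1}\mathcal E(f)+4\pi(|x|>r).$$

Take $f=P^n\phi$ with $\phi$ as in Proposition 3.1, and put $v_n=\|P^n\phi\|_{L^2(\pi)}^2$. By (4),
$$v_n-v_{n+1}\ge c\lambda(r)\big(v_n-4\pi(|x|>r)\big),$$
where we may take $c\le1$. Iterating gives $\chi_n^2\le e^{-cn\lambda(r)}+Ce^{-cr^2}$.

It remains to bound $R(x)^n$ in (5). The hypothesis, together with the continuity and positivity of $\bar A$, gives $\bar A(x)\ge c\lambda(|x|)$. Thus $R(x)^n\le e^{-cn\lambda(r)}$ for $|x|\le r$. For $|x|>r$, we have $R(x)^n\le1\le C\pi(x)^{-1/2}e^{-cr^2}$. □

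**Remark 3.2.** The passage from the variance bound to the decay of $v_n$ is the weak Poincaré argument of Röckner and Wang (2001). See Andrieu et al. (2022) for Markov chains.

**Lemma 3.3.** *For EA candidates and any factors, the hypothesis of Proposition 3.2 holds with $\kappa(r)=(1+r)^{-(2K-4)}$.*

*Proof.* Fix $M\ge1$ and suppose that $G=|g(x)|\ge M$. In this proof, $c$ and $C$ do not depend on $M$. Write $S_j^\top g(x)=G\sigma_jv_j$ with $|v_j|=1$ and $c\le\sigma_j\le C$. Put $s_j=\langle v_j,u_j\rangle$, so that $t_j=G\sigma_js_j$ for $\tilde g=g(x)$.

For $j<K$, decompose $u_j=s_jv_j+z_j$ with $z_j\perp v_j$, and let $z=(z_1,\dots,z_{K-1})$. Then $(s_1,\dots,s_{K-1},z)$ are orthonormal coordinates for $(u_1,\dots,u_{K-1})$, a non-degenerate Gaussian vector whose law does not depend on $x$. We have
$$s_K=Z(z)-\sum_{j<K}s_j\langle v_K,v_j\rangle,\qquad Z(z)=-\sum_{j<K}\langle v_K,z_j\rangle.$$
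Let $\zeta\in[0,\sqrt K]$ be the norm of the linear form $Z$. When $d=1$, the variable $z$ is absent and $\zeta=0$. Put $\eta=\zeta+M/G$ and
$$F=\{0\le s_j\le\eta/(2K)\text{ for }j<K,\ \ |z|\le1,\ \ Z(z)\ge\zeta/2\}.$$
The last two conditions retain at least a fixed fraction of the unit ball, so $\mu(F)\ge c\eta^{K-1}$. On $F$ we have $s_K\ge(\zeta-\eta)/2=-M/(2G)$, and therefore
$$|u|\le C,\qquad\max_j|s_j|\le2\eta,\qquad\min_jt_j\ge-CM,\qquad\max_jt_j\ge0.\tag{11}$$

Choose $k$ so that $F_k=F\cap\{t_k=\max_jt_j\}$ has probability at least $\mu(F)/K$. The function $\psi(w)=\mu_k(F_k|w)$ has three properties.

- We have $\mathbb E\psi(u_k)\ge c\eta^{K-1}$.
- We have $\mathbb P(\psi(u_k)>0)\le\mathbb P(|s_k|\le2\eta)\le C\eta$.
- We have $\psi\le C\eta^{K-2}$. Indeed, given $u_k$, any $K-2$ of the other $s_j$ have a joint density bounded by $C$.

By the first two properties, for a small constant $c_1$, the set $\Gamma=\{\psi\ge c_1\eta^{K-2}\}$ carries at least half of $\mathbb E\psi(u_k)$. By the third, $\mathbb P(u_k\in\Gamma)\ge c\eta$. Hence $\Gamma$ has volume at least $cM/G$.

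If $u\in F_k$ and $-u^*\in F_k$, then (11) and Lemma 3.1(ii) give $\alpha_k\ge e^{-CM}$. By symmetry, $\mu_k(-F_k|-w)=\psi(w)$. Thus every $w\in\Gamma$ satisfies $|w|\le C$, $\langle g(x),S_kw\rangle\ge0$ and
$$a(x+S_kw|x)\ge ce^{-CM}\psi(w)^2\ge c_MG^{-(2K-4)}.$$
Since $G\asymp|x|$ and $M$ is arbitrary, the lemma follows. □

#### 3.3.2. Lower bounds

**Lemma 3.4.** *For EA candidates, there is $\gamma_0>0$ such that*
$$\int e^{\gamma_0|U(y)-U(x)|}a(y|x)\,dy\le Cr^{-(2K-3)}$$
*whenever $e$ is aligned, $r\ge1$ and $|g(x)-re|\le L$.*

*Proof.* Fix $k$ and use Lemma 3.1(ii) with $\tilde g=re$. Put
$$s_j=\langle v,u_j\rangle,\qquad s_j^*=\langle v,u_j^*\rangle,\qquad\xi=(s,s^*),\qquad Q=1+|u|^2+|u^*|^2.$$
Then $t_j=r\sigma_js_j$ and $t_j^*=r\sigma_js_j^*$. The vector $\xi$ is a non-degenerate Gaussian on the subspace
$$\Big\{\sum_js_j=\sum_js_j^*=0,\ \ s_k^*=-s_k\Big\},$$
which has dimension $2K-3$. On this subspace,
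$$\max_jt_j\ge cr|s|,\qquad\max_jt_j^*\ge cr|s^*|,\qquad|t_k|\le Cr|s^*|.$$
For a small fixed $\vartheta>0$, it follows that
$$\alpha_k\le W_k^{\vartheta}(W_k^*)^{1-\vartheta}\le\exp(-cr|\xi|+CQ).$$

We also have $|U(y)-U(x)|\le C(r|\xi|+Q)$. Because $\alpha_k\le1$, we may raise its bound to any power in $(0,1]$. Given $\varepsilon_0>0$, choose that power small, and then $\gamma_0$ smaller still, to obtain
$$\alpha_ke^{\gamma_0|U(y)-U(x)|}\le\exp(-c'r|\xi|+\varepsilon_0Q)\tag{12}$$
for some $c'>0$.

Write $Q=1+|\xi|^2+|\xi^\perp|^2$, where $\xi^\perp$ collects the components orthogonal to $v$. It is Gaussian and independent of $\xi$, and the laws of $\xi$ and $|\xi^\perp|$ do not depend on $v$. For small $\varepsilon_0$, $\mathbb Ee^{\varepsilon_0|\xi^\perp|^2}$ is finite, and the density of $\xi$ times $e^{\varepsilon_0|\xi|^2}$ is bounded. The expectation of (12) is therefore at most
$$C\int_{\mathbb R^{2K-3}}e^{-c'r|\xi|}d\xi\le Cr^{-(2K-3)}.$$
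Summing over $k$ completes the proof. □

*Proof of Theorem 2.2.* For the upper bound in (i), Lemma 3.3 gives (9) with $\lambda(r)=(1+r)^{-(2K-3)}$. Take $r=n^{1/(2K-1)}$.

For the upper bound in (ii), fix $\rho$ such that $E_\rho$ has positive volume, and let $\kappa(r)=e^{-C_\rho(1+r)}$. By (8) and the symmetry of $E_\rho$, the set $D_x$ contains half of $x+S_1E_\rho$, so its volume is bounded below. Take $r=c\log n$ in (9), with $c$ small.

In both cases the factor $n$ in (9) is absorbed by the exponential. Since $\int\pi^{1/2}dx<\infty$, the same rates bound $\bar\Delta_n$. Since $\pi(x)^{-1/2}\le Ce^{C|x|^2}$, they also give the stated upper bounds on $t_{\rm mix}$.

For the lower bounds, $\Delta_n(x)\ge R(x)^n$ because $\pi$ has no atoms. Let $B_r$ be the unit ball around $x_{r,e}$. On $B_r$ we have $|g-re|\le L$, and $\pi(B_r)\ge e^{-Cr^2}$ for $r\ge1$. Hence
$$\bar\Delta_n\ge e^{-Cr^2}\Big(1-\sup_{B_r}\bar A\Big)^n.\tag{13}$$
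For EA candidates and aligned $e$, Lemma 3.4 gives $\sup_{B_r}\bar A\le Cr^{-(2K-3)}$. Taking $r=n^{1/(2K-1)}$ proves the lower bound on $\bar\Delta_n$ in (i).

Suppose now that the factors are proportional. Start the chain at a distant point $x$, and let $N$ be the first time that $U(X_n)\le U(x)/2$. Before time $N$ we have $|g(X_n)|\ge c|x|$, and every direction is aligned. Lemma 3.4 yields
$$\mathbb E|U(X_{n\wedge N})-U(x)|\le Cn|x|^{-(2K-3)}.$$
By Markov's inequality, $\mathbb P(N\le n)\le Cn|x|^{-(2K-1)}$. As $\pi(U\le U(x)/2)\to1$, this shows that $t_{\rm mix}(x)\ge c|x|^{2K-1}$.

For RQMC candidates with $K\ge3$, take the direction $e$ used in (6). Since $\Phi^{-1}(1-1/K)>0$, Lemma 3.1(ii) gives, on $B_r$,
$$\alpha_k\le\min\{1,\exp(-cr+C(1+|u^*|^2))\}.$$
Each $u_j^*$ is Gaussian, so $\mathbb P(|u^*|^2>c'r)\le Ce^{-cr}$ for any fixed $c'>0$. Thus $\sup_{B_r}\bar A\le Ce^{-cr}$. Taking $r=C\log n$ in (13) gives $\bar\Delta_n\ge e^{-C\log^2n}$. Finally, $t_{\rm mix}(x_{r,e})\ge ce^{cr}$ and $|x_{r,e}|\le Cr$, which completes (ii). □

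### 3.4. Results on adaptive MTM

We now prove Theorem 2.4. The adaptation keeps the gradient direction aligned at all times. The accepted moves are then almost tangent to the level circles of $\pi$, and a tangential move leads outwards.

#### 3.4.1. Transience

Take $\delta<1$, and put $\varepsilon=\det S_2/\det S_1=\delta^{24}$ and $\tau=\delta^{25}$. Let $x=r\theta$ and $e=-\theta$, so that $g(x)=re$ and $e$ is aligned. By rotational invariance,
$$D(r)=\int(U(y)-U(x))\,a_\theta(y|x)\,dy$$
depends only on $r$.

**Lemma 3.5.** *If $\delta$ is small enough, then $\lim_{r\to\infty}rD(r)>0$.*

*Proof.* For the term of index $k$, write $u_k=(w/r)e+\zeta e^\perp$, where $w/r$ and $\zeta$ are independent standard normal variables. The other candidate is $x-S_{3-k}u_k$, and the shadow points are $x$ and $x+(S_1+S_2)u_k$. All four standardized increments have the same norm, so the importance factors $\omega_2$ and $\omega_1$ are in the ratio $\varepsilon$.

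For fixed $(w,\zeta)$, as $r\to\infty$, the values of $\log\{\pi(\cdot)/\pi(x)\}$ at $x+S_1u_k$, $x+S_2u_k$ and $x+(S_1+S_2)u_k$ tend to
$$l_1=\delta w-\frac{\zeta^2}2,\qquad l_2=w-\frac{\tau^2\zeta^2}2,\qquad\Lambda=(1+\delta)w-\frac{(1+\tau)^2\zeta^2}2.$$
The limits $\hat\alpha_k\le1$ of $\alpha_k$ satisfy
$$\hat\alpha_1=\frac{e^{l_1}}{\max\{e^{l_1}+\varepsilon e^{-w-\tau^2\zeta^2/2},\ 1+\varepsilon e^\Lambda\}}\le\varepsilon^{-1}e^{-w+2\zeta^2},$$
$$\hat\alpha_2\le\frac{\varepsilon e^{l_2}}{\varepsilon+e^\Lambda}\le\varepsilon e^{-\delta w+2\zeta^2}.$$

The bound (12), with $\varepsilon_0<1/8$, justifies dominated convergence. Hence $rD(r)$ converges to a positive multiple of
$$J=-\mathbb E\int_{\mathbb R}(\hat\alpha_1l_1+\hat\alpha_2l_2)\,dw,$$
where the expectation is over $\zeta$. Dropping non-negative terms,
$$J\ge\frac12\mathbb E\int_{\mathbb R}\hat\alpha_1\zeta^2dw-\delta\,\mathbb E\int_0^\infty w\hat\alpha_1\,dw-\mathbb E\int_0^\infty w\hat\alpha_2\,dw.$$

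Restricting to $|w|,|\zeta|\le1$ shows that the first term exceeds a positive constant that does not depend on $\delta$.

For $m\ge0$, we have $\int_0^\infty w\min(1,e^{m-w})\,dw\le(1+m)^2$. The second term is therefore at most $\delta\,\mathbb E(1+24\log(1/\delta)+2\zeta^2)^2$ in absolute value.

Since $\hat\alpha_2\le\hat\alpha_2^{1/8}$, the third term is at most $64\delta^{-2}\varepsilon^{1/8}\,\mathbb Ee^{\zeta^2/4}=64\sqrt2\,\delta$ in absolute value.

Both of these bounds vanish as $\delta\to0$, so $J>0$ for small $\delta$. □

Fix such a $\delta$. By Taylor's formula and Lemma 3.4, for $0<\gamma\le\gamma_0/2$,
$$\int\big(e^{-\gamma(U(y)-U(x))}-1\big)a_\theta(y|x)\,dy\le-\gamma D(r)+C\gamma^2/r.$$
By Lemma 3.5, we can choose $\gamma$ and $r_0$ so that the right side is negative for all $r\ge r_0$. Then
$$Y_n=\exp\big(-\gamma\max(|X_n|,r_0)^2/2\big)$$
is a non-negative supermartingale, and it converges almost surely.

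The probability of leaving a given ball in one step is bounded below on that ball, by continuity and positivity of $a_\theta$. Hence $\limsup|X_n|=\infty$ almost surely. The limit of $Y_n$ must then be $0$, so $|X_n|\to\infty$ almost surely.

#### 3.4.2. Diminishing adaptation

We have $|\theta_{n+1}-\theta_n|\le2|X_{n+1}-X_n|/|X_n|$, which tends to $0$ in probability. It is therefore enough to show that $\theta\mapsto P_\theta(\cdot|x)$ is uniformly continuous in total variation, uniformly in $x$. By passing to subsequences, this reduces to proving
$$\int\big|a_{\vartheta_n}(x_n+h|x_n)-a_{\vartheta_n'}(x_n+h|x_n)\big|\,dh\to0\tag{14}$$
when $\vartheta_n,\vartheta_n'\to\theta$ and $x_n$ either converges or escapes with some direction $e$.

If $x_n$ converges, the two densities have the same pointwise limit by continuity.

If $x_n$ escapes, we use that (3) holds locally uniformly in $h$. By the calculation of Lemma 3.1(i), both densities then converge, for almost every $h$, to
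$$\sum_{k=1}^2q_k(h)\,\mathbb I(T_k>T_{3-k}>0).$$
Here the $k$-th term is evaluated at the parameter $\theta$, with $u_k=-u_{3-k}=S_k^{-1}h$. The exceptional set, where $T_1$, $T_2$ or $T_1-T_2$ vanishes, is null because $S_1$, $S_2$ and $S_1+S_2$ are invertible.

In both cases the densities are bounded by $Ce^{-|h|^2/2}$, so (14) follows by dominated convergence. This completes the proof of Theorem 2.4. □

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov Chains via Weak Poincaré Inequalities with Application to Pseudo-Marginal MCMC. *Ann. Statist.* **50** 3592–3618.

Atchadé, Y. F. and Perron, F. (2007). On the Geometric Ergodicity of Metropolis–Hastings Algorithms. *Statistics* **41** 77–84.

Bai, Y., Roberts, G. O. and Rosenthal, J. S. (2011). On the Containment Condition for Adaptive Markov Chain Monte Carlo Algorithms. *Adv. Appl. Stat.* **21** 1–54.

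Bédard, M., Douc, R. and Moulines, É. (2012). Scaling Analysis of Multiple-Try MCMC Methods. *Stochastic Process. Appl.* **122** 758–786.

Caprio, R., Power, S. and Wang, A. Q. (2025). Analysis of Multiple-Try Metropolis via Poincaré Inequalities. arXiv:2504.18409.

Craiu, R. V. and Lemieux, C. (2007). Acceleration of the Multiple-Try Metropolis Algorithm Using Antithetic and Stratified Sampling. *Stat. Comput.* **17** 109–120.

Fontaine, S. and Bédard, M. (2022). An Adaptive Multiple-Try Metropolis Algorithm (with supplement). *Bernoulli* **28** 1986–2011.

Gagnon, P., Maire, F. and Zanella, G. (2023). Improving Multiple-Try Metropolis with Local Balancing. *J. Mach. Learn. Res.* **24** 1–59.

Hervé, L. and Ledoux, J. (2016). A Computable Bound of the Essential Spectral Radius of Finite Range Metropolis–Hastings Kernels. arXiv:1611.07809.

Jarner, S. F. and Hansen, E. (2000). Geometric Ergodicity of Metropolis Algorithms. *Stochastic Process. Appl.* **85** 341–361.

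Łatuszyński, K., Roberts, G. O. and Rosenthal, J. S. (2013). Adaptive Gibbs Samplers and Related MCMC Methods. *Ann. Appl. Probab.* **23** 66–98.

Liu, J. S., Liang, F. and Wong, W. H. (2000). The Multiple-Try Method and Local Optimization in Metropolis Sampling. *J. Amer. Statist. Assoc.* **95** 121–134.

Martino, L. and Louzada, F. (2017). Issues in the Multiple Try Metropolis Mixing. *Comput. Statist.* **32** 239–252.

Pozza, F. and Zanella, G. (2024). On the Fundamental Limitations of Multiproposal Markov Chain Monte Carlo Algorithms. arXiv:2410.23174.

Roberts, G. O. and Tweedie, R. L. (1996). Geometric Convergence and Central Limit Theorems for Multidimensional Hastings and Metropolis Algorithms. *Biometrika* **83** 95–110.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré Inequalities and $L^2$-Convergence Rates of Markov Semigroups. *J. Funct. Anal.* **185** 564–603.

Wang, Z. and Yang, J. (2025). Stereographic Multiple-Try Metropolis. arXiv:2505.12487.
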